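# Levitin–Polyak Well-posedness of Uniquely Solvable Pointwise Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Gibali and Reich proved that, in finite dimensions, a uniquely solvable monotone split equilibrium problem is Levitin–Polyak well-posed by perturbations, and asked what happens in infinite dimensions. We answer this question for problems whose first component is posed pointwise in a nonatomic space $L^r$, with dominated constraints. The second component is monotone, lives in an arbitrary Banach space, and is perturbed in a weakly lower semicontinuous way. Uniqueness implies well-posedness for all such problems if and only if the coupling operator has the Lyapunov property. The first component need not be monotone or convex. We then prove the Lyapunov property for finitely many weighted X-ray views in any dimension, when the beams are parallel or divergent, and when they are curved and pairwise bracket-generating. The property fails for infinitely many parallel views, and it can fail after an arbitrarily small smooth bending of two views in $\mathbb R^3$.

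## 1 Introduction

Following Tykhonov [27], a problem is called well-posed if it has a unique solution and its approximate solutions converge to that solution. Levitin and Polyak (LP) [20] also admitted approximate solutions which satisfy the constraints only in the limit. A recurring question in this theory is whether the convergence already follows from existence and uniqueness; see [10].

Given a subset $C$ of a real Banach space and a bifunction $f$, the equilibrium problem EP$(f,C)$ of Blum and Oettli [2] asks for $x^*\in C$ with $f(x^*,x)\ge0$ for all $x\in C$. Split problems, which go back to Censor and Elfving [4] and to Censor, Gibali and Reich [5], couple two problems through a bounded linear operator $A:E_1\to E_2$. The split equilibrium problem SEP$(f,g,C,Q)$, studied by He [15], is to find $(x^*,y^*)$ such that

$$
x^*\text{ solves EP}(f,C),\qquad y^*=Ax^*,\qquad y^*\text{ solves EP}(g,Q).\tag{1.1}
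$$

Dey, Gibali and Reich [7] introduced LP well-posedness by perturbations for (1.1). For finite-dimensional spaces, and under monotonicity, convexity and continuity assumptions, they showed that it is equivalent to unique solvability; see also [8]. They left the infinite-dimensional case open.

Without further structure the equivalence is false (Example 1). In image reconstruction and control, however, the unknown is a function, the conditions on it are imposed point by point, and different points interact through $A$. We study this situation, with $E_1=L^r(\mu;\mathbb R^d)$ and $\mu$ nonatomic. The constraints are dominated by an $L^r$ function, and the second problem is monotone with weakly lower semicontinuous perturbations. We call such problems *pointwise* (Definition 3). Neither the constraint sets nor $A$ are assumed compact.

Our first result, Theorem 7, identifies the operators $A$ for which every uniquely solvable pointwise problem is LP well-posed by perturbations. They are exactly the *Lyapunov operators*: those which annihilate some nonzero pointwise multiple $\varphi v$, with $\varphi$ bounded, of each nonzero function $v$. In particular, the answer depends only on the kernel of $A$.

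This condition comes from the theory of vector measures (Kingman and Robertson [18], Knowles [19]). Our proof of sufficiency uses Lindenstrauss's extreme point argument [21] and the strong convergence principle of Visintin [28] and Balder [1].

Our other results decide the condition for operators arising in tomography. Here one must find, inside an arbitrary set of positive measure, a bounded function which is invisible in all views. The set may have empty interior, so smooth invisible functions, such as those in [14], do not help. For unweighted parallel beams the required construction is in Gutmann, Kemperman, Reeds and Shepp [13]; see also Kemperman [16] and, for discrete point X-rays, [11]. We prove the following.

- Every finite family of parallel or divergent views, in any dimension and with arbitrary bounded measurable weights, is a Lyapunov operator (Theorem 9).
- So is a finite family of curved views satisfying a pairwise transversality or bracket condition (Theorem 10).
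- There are two everywhere transversal smooth families of curves in $\mathbb R^3$, arbitrarily close to straight lines, for which the property fails (Theorem 12).

One consequence is that a measurable subset of a bounded region which is determined by finitely many cone-beam radiographs is stably determined by them. To our knowledge, arbitrary finite sets of sources and curved rays have not been treated before on general sets of positive measure.

Section 2 contains the tools. Section 3 introduces pointwise problems and analyzes their approximating sequences. The characterization is proved in Section 4, the tomographic operators are treated in Section 5, and Section 6 concludes the paper.

## 2 Preliminaries

Throughout, $(\Omega,\mu)$ is a complete nonatomic measure space with $0<\mu(\Omega)<\infty$, and $E_1=L^r(\mu;\mathbb R^d)$ with $1\le r<\infty$. The space $E_2$ is any real Banach space, and $A:E_1\to E_2$ is bounded and linear. Parameters range over a closed ball $M$, centered at $p^*$, in a normed space.

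**Definition 1.** Let $X$ be a nonempty closed convex subset of a Banach space $E$, and let $h:M\times E\times E\to\mathbb R$. The pair $(h,X)$ is *standard* if:

- (i) $\limsup_{s\downarrow0}h(p^*,x+s(y-x),y)\le h(p^*,x,y)$ for all $x,y$;
- (ii) $h(p,x,y)+h(p,y,x)\le0$ for all $p,x,y$;
- (iii) $h(p,x,\cdot)$ is convex for all $p,x$;
- (iv) $h(p^*,x,x)\ge0$ for all $x\in X$;
- (v) $h(\cdot,x,\cdot)$ is continuous for all $x$.

These are the assumptions of the finite-dimensional theorem in [7, Section 5]. We use the following form of Minty's lemma; see [2] and [7, Section 2].

**Lemma 1.** *Assume (i)–(iv). If $x\in X$ and $h(p^*,y,x)\le0$ for all $y\in X$, then $h(p^*,x,y)\ge0$ for all $y\in X$.*

A family of functions, or a multifunction with values in $\mathbb R^d$, is *dominated* if it is bounded almost everywhere by one function in $L^r(\mu)$. Dominated subsets of $E_1$ are relatively weakly compact.

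We use two facts from [24, Chapter 14] about multifunctions with nonempty compact values. First, measurability is preserved by convex hulls, intersections and measurable affine changes of variable, and the set of cluster points of a dominated sequence of measurable functions is measurable. Second, a measurable multifunction has a sequence of measurable selections which is dense in each of its values (a Castaing representation).

**Definition 2.** The operator $A$ is a *Lyapunov operator* if for every $v\in E_1\setminus\{0\}$ there is a scalar function $\varphi\in L^\infty(\mu)$ with
$$
\varphi v\ne0\quad\text{and}\quad A(\varphi v)=0.
$$

The next three lemmas are versions of classical facts [18, 19, 21, 28, 1]. We prove them in the form we need.

**Lemma 2.** *If $A$ is a Lyapunov operator and $B:E_1\to\mathbb R^m$ is bounded and linear, then $(A,B)$ is a Lyapunov operator. In particular, every operator of finite rank is a Lyapunov operator.*

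*Proof.* Split $\{v\ne0\}$ into $m+1$ sets of positive measure, and apply Definition 2 to the restriction of $v$ to each of them. This gives $m+1$ nonzero, disjointly supported functions $\varphi_jv\in\ker A$. Some nontrivial linear combination of them lies in $\ker B$. For the last assertion, take $A=0$. ∎

A selection $u$ of a convex-valued multifunction $K$ is *pointwise extreme* if $u(t)$ is an extreme point of $K(t)$ for almost every $t$.

**Lemma 3.** *Let $A$ be a Lyapunov operator. Let $K$ be a dominated measurable multifunction with nonempty compact convex values, let $x$ be a measurable selection of $K$, and put*
$$
\mathcal K_x=\{u\in E_1:\ u(t)\in K(t)\text{ a.e.},\ Au=Ax\}.
$$

1. *The set $\mathcal K_x$ is the closed convex hull of its extreme points, and each of these is pointwise extreme.*
2. *If $\mathcal K_x$ is norm compact, then $x$ is pointwise extreme.*

*Proof.* Suppose that a measurable selection $u$ is not pointwise extreme. A Castaing representation of $(K(t)-u(t))\cap(u(t)-K(t))$ then provides $v\ne0$ such that $u\pm v$ are selections of $K$. Hence $u+\varphi v$ is a selection whenever $|\varphi|\le1$.

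(1) The set $\mathcal K_x$ is convex and weakly compact, so the Krein–Milman theorem gives the first assertion. If $u\in\mathcal K_x$ is not pointwise extreme, take $v$ as above and $\varphi$ as in Definition 2, scaled so that $|\varphi|\le1$. Then $u\pm\varphi v\in\mathcal K_x$, so $u$ is not an extreme point of $\mathcal K_x$.

(2) Suppose that $x$ is not pointwise extreme, and take $v$ as above for $u=x$. We construct measurable functions $\varphi_j$ with values $\pm1$ such that
$$
A(\varphi_jv)=0,\qquad \int\varphi_i\varphi_j|v|^r\,d\mu=0\quad(i<j).
$$
Given $\varphi_1,\dots,\varphi_{j-1}$, adjoin to $A$ the functionals
$$
u\mapsto\int_{\{v\neq0\}}\varphi_i|v|^{r-2}\,v\cdot u\,d\mu,\qquad i<j.
$$
The enlarged operator is Lyapunov by Lemma 2. Part (1), applied to the segments $[-v(t),v(t)]$ and the selection $0$, yields $\varphi_j$.

The points $x+\varphi_jv$ belong to $\mathcal K_x$, and $\|\varphi_iv-\varphi_jv\|^r=2^{r-1}\|v\|^r$ for $i\ne j$. Thus $\mathcal K_x$ is not compact. ∎

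**Lemma 4.** *Let a dominated sequence $\{x_n\}$ converge weakly to $x$ in $E_1$, and let $L(t)$ be the set of cluster points of $\{x_n(t)\}$. Then $x$ is a selection of $\operatorname{conv}L$. If this selection is pointwise extreme, then $\|x_n-x\|\to0$.*

*Proof.* Let $\ell\in\mathbb Q^d$. Weak convergence and Fatou's lemma, applied on arbitrary measurable sets, give
$$
\ell\cdot x(t)\le\limsup_n\ell\cdot x_n(t)=\max_{\xi\in L(t)}\ell\cdot\xi\quad\text{a.e.}
$$
This proves the first assertion.

Now fix $\epsilon>0$ and a point $t$ at which $x(t)$ is extreme. Then $x(t)\in L(t)$, and the compact convex set
$$
\operatorname{conv}\{(\xi-x(t),\,|\xi-x(t)|):\ \xi\in L(t)\}
$$
contains $(0,0)$ but not $(0,\epsilon)$. Strict separation gives a vector $\ell$, which can be taken in $\mathbb Q^d$, such that
$$
|\xi-x(t)|<\epsilon+\ell\cdot(\xi-x(t))\qquad\forall\xi\in L(t).
$$
Up to a null set, $\Omega$ is therefore a disjoint union of measurable sets $\Omega_\ell$, $\ell\in\mathbb Q^d$, on which
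$$
\limsup_n\big(|x_n-x|-\ell\cdot(x_n-x)\big)\le\epsilon.
$$
Fatou's lemma and weak convergence give $\limsup_n\int_{\Omega_\ell}|x_n-x|\,d\mu\le\epsilon\mu(\Omega_\ell)$. Domination allows us to sum over $\ell$. Hence $x_n\to x$ in $L^1$ and, by domination, in $L^r$. ∎

## 3 Pointwise problems and approximating sequences

As in [7], a perturbation of (1.1) is given by functions $\tilde f:M\times E_1\times E_1\to\mathbb R$ and $\tilde g:M\times E_2\times E_2\to\mathbb R$ which reduce to $f$ and $g$ at $p^*$. We denote the solution set of (1.1) by $S$.

**Definition 3.** The problem is *pointwise* if the following conditions hold.

- **(P1)** $C$ is the set of measurable selections of a measurable multifunction $t\mapsto C(t)\subset\mathbb R^d$. Its values are nonempty and compact, and it is dominated by some $\rho\in L^r(\mu)$.
- **(P2)** We have
$$
\tilde f(p,x,z)=\int_\Omega F_t(p,x(t),z(t))\,d\mu(t).
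$$
For each $p$, the function $F_t(p,\xi,\zeta)$ is jointly measurable in $(t,\xi,\zeta)$ and continuous in $\zeta$. There is a constant $c$ with $|F_t(p,\xi,\zeta)|\le c\,(\rho(t)^r+|\xi|^r+|\zeta|^r)$.
- **(P3)** For almost every $t$, at least one of the following holds:
  - the pair $(F_t,C(t))$ is standard;
  - $F_t(\cdot,\cdot,\zeta)$ is upper semicontinuous for every $\zeta$, and $F_t(p^*,\xi,\xi)=0$ for $\xi\in C(t)$.
- **(P4)** $Q$ is nonempty, closed and convex, and $(\tilde g,Q)$ satisfies (i)–(iv). Whenever $y\in Q$, $p_n\to p^*$ and $w_n\to w$ weakly,
$$
g(y,w)\le\liminf_n\tilde g(p_n,y,w_n).\tag{3.1}
$$

**Remark 1.** The second alternative in (P3) requires neither monotonicity nor convexity; for instance, $C(t)=\{0,1\}$ is allowed. Condition (3.1) follows from (v) if $\dim E_2<\infty$. In any $E_2$ it holds if $g(y,\cdot)$ is convex and lower semicontinuous and $\tilde g(p,y,\cdot)\to g(y,\cdot)$ uniformly on bounded sets as $p\to p^*$.

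The following notions are those of [7].

**Definition 4.** Let $p_n\to p^*$ in $M$. A sequence $\{(x_n,y_n)\}$ is a *generalized approximating sequence* corresponding to $\{p_n\}$ if there are numbers $0<\epsilon_n\to0$ such that
$$
\begin{cases}
d(x_n,C)\le\epsilon_n,\quad d(y_n,Q)\le\epsilon_n,\quad\|y_n-Ax_n\|\le\epsilon_n,\\
\tilde f(p_n,x_n,z)\ge-\epsilon_n\quad\forall z\in C,\\
\tilde g(p_n,y_n,y)\ge-\epsilon_n\quad\forall y\in Q.
\end{cases}\tag{3.2}
$$
It is an *approximating sequence* if, in addition, $x_n\in C$ and $y_n\in Q$.

The problem is *LP well-posed by perturbations* if $S$ is a singleton and, for every such $\{p_n\}$, every generalized approximating sequence converges to the solution. It is so *in the generalized sense* if $S\ne\emptyset$ and every such sequence has a subsequence converging to a point of $S$.

We first examine the problem at a single point $t$. Its gap function is
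$$
\gamma_t(p,\xi)=\max_{\zeta\in C(t)}\big(-F_t(p,\xi,\zeta)\big).
$$

**Lemma 5.** *Let $t$ be as in (P3), let $p_n\to p^*$, and let $\xi_n\to\xi\in C(t)$. Then $\liminf_n\gamma_t(p_n,\xi_n)\ge0$. If $\gamma_t(p_n,\xi_n)\to0$, then $F_t(p^*,\xi,\zeta)\ge0$ for all $\zeta\in C(t)$.*

*Proof.* Let $\zeta\in C(t)$. In the standard case, (ii) and (v) give
$$
\gamma_t(p_n,\xi_n)\ge F_t(p_n,\zeta,\xi_n)\to F_t(p^*,\zeta,\xi).
$$
Taking $\zeta=\xi$ proves the first assertion, and Lemma 1 proves the second. In the upper semicontinuous case we have $\liminf_n\gamma_t(p_n,\xi_n)\ge-F_t(p^*,\xi,\zeta)$, and both assertions follow. ∎

**Lemma 6.** *Let $\{(x_n,y_n)\}$ be a generalized approximating sequence of a pointwise problem. After passing to a subsequence, there are $x_n'\in C$ and $x\in E_1$ with the following properties.*

1. *$\|x_n-x_n'\|\to0$, and $x_n'\to x$ weakly.*
2. *If $L(t)$ is the set of cluster points of $\{x_n'(t)\}$, then every measurable selection of $L$ solves EP$(f,C)$.*
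3. *$Ax$ solves EP$(g,Q)$.*

*Proof.* We may assume that $\sum_n\epsilon_n<\infty$ in (3.2). Choose $x_n'\in C$ with $\|x_n-x_n'\|\le2\epsilon_n$. Then $\sum_n|x_n-x_n'|\in L^r(\mu)$. Hence $\{x_n\}$ is dominated and $x_n-x_n'\to0$ almost everywhere.

Let $\{z_j\}$ be a Castaing representation of $C(\cdot)$. By (P2), the functions
$$
\gamma_n(t):=\gamma_t(p_n,x_n(t))=\sup_j\big(-F_t(p_n,x_n(t),z_j(t))\big)
$$
are measurable and are bounded in absolute value by one integrable function.

For each $m$ we can piece together $z_1,\dots,z_m$ to obtain $z\in C$ which realizes the maximum over $j\le m$ at every $t$. Inserting this $z$ in (3.2) and letting $m\to\infty$, we get $\int\gamma_n\,d\mu\le\epsilon_n$.

Since $C(t)$ is compact, Lemma 5 gives $\liminf_n\gamma_n(t)\ge0$ almost everywhere. By dominated convergence, the negative parts of $\gamma_n$ tend to zero in $L^1$. Consequently $\gamma_n\to0$ in $L^1$.

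Pass to a subsequence along which $\gamma_n\to0$ almost everywhere and $x_n'$ converges weakly to some $x$. This gives (1). By Lemma 5, for almost every $t$ we have $F_t(p^*,\xi,\zeta)\ge0$ for all $\xi\in L(t)$ and $\zeta\in C(t)$. Since $L(t)\subset C(t)$, integration gives (2).

Finally, $y_n\to Ax$ weakly. The function $d(\cdot,Q)$ is weakly lower semicontinuous, so $Ax\in Q$. For $y\in Q$, monotonicity and (3.2) give $\tilde g(p_n,y,y_n)\le\epsilon_n$. Thus $g(y,Ax)\le0$ by (3.1), and Lemma 1 gives (3). ∎

## 4 Characterization of the coupling operators

We can now determine when uniqueness implies well-posedness.

**Theorem 7.** *Let $\mu$ be nonatomic and finite, let $1\le r<\infty$, and let $A$ be a bounded linear operator from $L^r(\mu;\mathbb R^d)$ into a real Banach space. For pointwise problems with coupling operator $A$, the following statements are equivalent.*

- *(a) $A$ is a Lyapunov operator.*
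- *(b) Each such problem is LP well-posed by perturbations in the generalized sense if and only if $S$ is nonempty and compact.*
- *(c) Each such problem is LP well-posed by perturbations if and only if it has a unique solution.*
- *(d) If such a problem has a unique solution, and both of its pairs are standard and independent of $p$, then every approximating sequence converges to the solution.*

*Proof.* (a)⇒(b). Every sequence in $S$ is an approximating sequence corresponding to $p_n=p^*$. Hence generalized well-posedness implies that $S$ is nonempty and compact.

Conversely, let $S$ be nonempty and compact, and let $S_1$ be its projection onto $E_1$. Take a generalized approximating sequence and pass to the subsequence of Lemma 6. Put $K(t)=\operatorname{conv}L(t)$. By Lemma 4, $x$ is a selection of $K$.

Let $u$ be an extreme point of $\mathcal K_x$. By Lemma 3(1) it is pointwise extreme, and hence it is a selection of $L$. Thus $u$ solves EP$(f,C)$, while $Au=Ax$ solves EP$(g,Q)$. So $u\in S_1$.

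It follows that $\mathcal K_x$ is a closed subset of $\overline{\operatorname{conv}}\,S_1$, which is norm compact by Mazur's theorem. By Lemma 3(2), $x$ itself is pointwise extreme. As before, this gives $(x,Ax)\in S$. Lemma 4 yields $x_n'\to x$ in norm, and therefore $(x_n,y_n)\to(x,Ax)$.

(b)⇒(c). Uniqueness is part of the definition of well-posedness. Conversely, let $S$ be a singleton. By (b), every subsequence of a generalized approximating sequence has a further subsequence converging to the solution. Hence the whole sequence converges to it.

(c)⇒(d) is immediate.

(d)⇒(a). Suppose that Definition 2 fails for some $v\ne0$. Since $\mu$ is nonatomic, there is an orthogonal sequence $\{\varphi_n\}$ of functions with values $\pm1$. It tends to zero weak* in $L^\infty(\mu)$. Hence $x_n=\varphi_nv$ and $y_n=Ax_n$ tend to zero weakly.

Let $Y$ be the closed linear span of $\{y_n\}$. Choose functionals $y_j^*$ in the unit ball of $E_2^*$ which separate the points of $Y$, and define
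$$
q(y)=d(y,Y)+\sum_{j\ge1}2^{-j}|\langle y_j^*,y\rangle|.
$$
This is a continuous norm on $E_2$, and $q(y_n)\to0$. Take
$$
C(t)=[-v(t),v(t)],\qquad f=0,\qquad Q=E_2,\qquad g(y,w)=q(w)-q(y).
$$
These data are pointwise and standard. A solution must satisfy $Ax=0$ and $x=\varphi v$ with $|\varphi|\le1$. By the choice of $v$, the only solution is $(0,0)$. But $\{(x_n,y_n)\}$ is an approximating sequence with $\|x_n\|=\|v\|$, contrary to (d). ∎

The measure $\mu$ is called *saturated* if $L^1(\mu|_D)$ is nonseparable for every set $D$ of positive measure. The connection between saturation and Lyapunov's convexity theorem is known [12, 17]. Together with Theorem 7, it gives the following statement.

**Corollary 8.** *Let $E_2$ be separable. Statement (c) of Theorem 7 holds for every bounded operator $A:E_1\to E_2$ if and only if $\dim E_2<\infty$ or $\mu$ is saturated.*

*Proof.* The finite-dimensional case follows from Lemma 2.

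Suppose that Definition 2 fails for some $A$ and $v$, and put $D=\{v\ne0\}$. Let $\{y_j^*\}$ separate the points of $E_2$. No nonzero $\varphi\in L^\infty(\mu|_D)$ annihilates all the functions $(A^*y_j^*)\cdot v$. These functions therefore span a dense subspace of $L^1(\mu|_D)$, so $\mu$ is not saturated.

Conversely, let $\dim E_2=\infty$, and let $L^1(\mu|_D)$ be separable with $\mu(D)>0$. Choose a sequence $\{D_j\}$ dense in the measure algebra of $D$, a unit vector $e\in\mathbb R^d$, and a normalized basic sequence $\{b_j\}$ in $E_2$. The operator
$$
Ax=\sum_j2^{-j}\Big(\int_{D_j}e\cdot x\,d\mu\Big)b_j
$$
fails Definition 2 for $v=1_De$. ∎

The following example shows that none of the three main restrictions in Definition 3 can be omitted.

**Example 1.** Let $d=1$. In (a) and (b), let $\Omega=[0,1]$, $Q=E_2$ and $g=0$, and let $A$ be arbitrary.

(a) *Domination.* Take $C=E_1$ and $F_t(\xi,\zeta)=t(|\zeta|^r-|\xi|^r)$. The unique solution is $(0,0)$. The unit vectors $x_n=n^{1/r}1_{[0,1/n]}$, with $y_n=Ax_n$, form an approximating sequence.

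(b) *The integral form of $f$.* Take $C(t)=[-1,1]$ and $f(x,z)=q(z)-q(x)$, where $q(x)=\sum_j2^{-j}|\int_0^{s_j}x\,dt|$ and $\{s_j\}$ is dense in $[0,1]$. The unique solution is $(0,0)$, and the Rademacher functions give an approximating sequence.

(c) *Condition (3.1) in place of (v).* Let $A:L^2([0,1]^2)\to L^2[0,1]$ be integration in the second variable. It is a Lyapunov operator by Theorem 9 below. Take $C(t)=[-1,1]$, $f=0$, $Q=\{y:|y|\le1\}$, $M=[-1,1]$, $p^*=0$ and
$$
\tilde g(p,y,w)=\langle1+2b_p,\,y-w\rangle,\qquad b_p(s)=\sin(s/p),\quad b_0=0.
$$
Both pairs are standard, and $(1,1)$ is the unique solution. The problem with parameter $p$ is solved by $y_p=\operatorname{sign}(1+2b_p)$ and $x_p(s,s')=y_p(s)$. These do not converge to $(1,1)$ as $p\to0$.

## 5 Well-posedness for finitely many views

In this section $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and measurable, $\mu$ is Lebesgue measure, and $|D|$ denotes the measure of a set $D$.

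**Definition 5.** A *view* consists of a Borel map $\pi:\mathbb R^N\to\mathbb R^m$ and a weight $w\in L^\infty(\Omega;\mathbb R^d)$. It assigns to $x\in E_1$ the image measure $\pi_\#(w\cdot x\,dt)$. Views $(\pi_i,w_i)$, $1\le i\le k$, define the operator
$$
Ax=\big(\pi_{i\#}(w_i\cdot x\,dt)\big)_{i=1}^k\tag{5.1}
$$
into a product of spaces of signed measures with the total variation norm.

A view is *parallel* if $\pi$ is a linear map with nontrivial kernel. It is *divergent*, with source $s$, if $\pi(t)=(t-s)/|t-s|$ for $t\neq s$. For $d=1$, $s\notin\overline\Omega$ and $w(t)=|t-s|^{1-N}$, the image measure has as its density the usual fan-beam or cone-beam radiograph of $x$. Other weights describe, for instance, attenuation.

Given $v\in E_1\setminus\{0\}$, put $a_i=w_i\cdot v$. A *ghost* on a set $D\subset\{v\ne0\}$ is a nonzero measurable function $\varphi$, vanishing outside $D$, such that each $\varphi a_i$ is integrable and
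$$
\int\varphi\,a_i\,(\psi\circ\pi_i)\,dt=0\quad\text{for all }i\text{ and all bounded Borel }\psi.\tag{5.2}
$$
Thus (5.1) is a Lyapunov operator exactly when, for every $v\ne0$, there is a bounded ghost on $\{v\ne0\}$.

For parallel views, ghosts can be built from parallelepipeds, because translations commute. Dilations with different centers do not commute, and we use amenability instead. Every solvable group $G$ satisfies Følner's condition [23]: given $\sigma_1,\dots,\sigma_k\in G$ and $\epsilon>0$, there is a finite nonempty set $\Phi\subset G$ with $\#(\Phi\setminus\sigma_i\Phi)<\epsilon\,\#\Phi$ for all $i$. Counting equations and unknowns on such a set is an idea of Tamari [26].

**Theorem 9.** *Suppose that each $\pi_i$ is invariant under a nontrivial continuous one-parameter group $\{\sigma_i(\tau)\}_{\tau\in\mathbb R}$ of affine maps, and that these $k$ groups lie in one solvable group of affine maps. Then (5.1) is a Lyapunov operator for all weights. In particular, this holds for every finite family of parallel and divergent views.*

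*Proof.* Fix $v\ne0$ and put $D=\{v\ne0\}$. Let $G$ be the group generated by the curves $\sigma_i:\tau\mapsto\sigma_i(\tau)$ under pointwise composition. It is a subgroup of a Cartesian power of a solvable group, so it is solvable. Each $\sigma_i$ has infinite order. Every $\sigma\in G$ is an analytic function of $\tau$, and $\sigma(0)$ is the identity.

Choose $\Phi$ by Følner's condition with $\epsilon=1/k$. For each $i$, partition $\Phi$ into maximal *$i$-strings* $\{\sigma,\sigma_i\sigma,\dots,\sigma_i^l\sigma\}$. Their initial elements are the elements of $\Phi\setminus\sigma_i\Phi$. Hence the total number of strings, over all $i$, is less than $\#\Phi$.

By analyticity, the maps $\sigma(\tau)$, $\sigma\in\Phi$, are distinct for all small $\tau\ne0$. Moreover, $1_D\circ\sigma(\tau)\to1_D$ in $L^1(\mathbb R^N)$ as $\tau\to0$. We may therefore fix $\tau$ so that these maps are distinct and $\bigcap_{\sigma\in\Phi}\sigma(\tau)^{-1}(D)$ has positive measure. From now on we write $\sigma$ for $\sigma(\tau)$.

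Distinct affine maps agree only on a null set. So the intersection above has a density point whose images under the maps $\sigma\in\Phi$ are distinct. Intersecting with a small ball around this point, we obtain a set $T$ of positive measure whose images $\sigma T$ are pairwise disjoint subsets of $D$.

For $t\in T$, consider the linear system in the unknowns $(c_\sigma)_{\sigma\in\Phi}$ given by
$$
\sum_{\sigma\in P}c_\sigma\,a_i(\sigma t)\,|\det\sigma|=0\qquad(1\le i\le k,\ P\text{ an }i\text{-string}).\tag{5.3}
$$
It has fewer equations than unknowns. Project onto its solution space the first coordinate vector whose projection is nonzero, and normalize. This gives a unit solution $c(t)$ which is measurable in $t$.

Define $\varphi(\sigma t)=c_\sigma(t)$ for $t\in T$ and $\sigma\in\Phi$, and let $\varphi=0$ elsewhere. This function is bounded and nonzero. The integral in (5.2) equals
$$
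\int_T\sum_{\sigma\in\Phi}c_\sigma(t)\,a_i(\sigma t)\,|\det\sigma|\,\psi(\pi_i(\sigma t))\,dt.
$$
The last factor is constant on each $i$-string, so the integral vanishes by (5.3).

Finally, parallel views are invariant under translations along a line, and divergent views under dilations about the source. All these maps lie in the solvable group $\{t\mapsto\lambda t+b:\lambda>0,\ b\in\mathbb R^N\}$. ∎

For curved rays we use compactness in place of a group. We need two known results.

**(A)** (Dodds and Fremlin [9].) If $0\le T'\le T$ are operators between $L^2$ spaces, in the lattice order, and $T$ is compact, then $T'$ is compact.

Let $\pi,\pi'$ be $C^\infty$ submersions into $\mathbb R^{N-1}$, and let $V,V'$ be nonvanishing smooth vector fields tangent to their fibers. The pair satisfies the *bracket condition* at $t_0$ if $V$ and $V'$ are linearly independent at $t_0$ and, together with their iterated Lie brackets, span $\mathbb R^N$ there.

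**(B)** (Christ, Nagel, Stein and Wainger [6].) Under this condition, if $\chi$ is smooth and supported sufficiently near $t_0$, the operator defined by
$$
\langle T\psi,\theta\rangle=\int\chi\,(\psi\circ\pi')(\theta\circ\pi)\,dt
$$
is bounded from $L^2$ into a Sobolev space of positive order. By Rellich's theorem it is then compact on $L^2$.

**Theorem 10.** *Let $k\ge2$, and suppose that one of the following holds on a neighborhood of $\Omega$.*

1. *The maps $\pi_i:\mathbb R^N\to\mathbb R^{m_i}$, $m_i\ge1$, are of class $C^1$, and for $i\ne j$ the derivative of $(\pi_i,\pi_j)$ is surjective at almost every point of $\Omega$.*
2. *The maps $\pi_i$ are $C^\infty$ submersions into $\mathbb R^{N-1}$, and each pair satisfies the bracket condition at almost every point of $\Omega$.*

*Then (5.1) is a Lyapunov operator for all weights.*

*Proof.* Fix $v\ne0$. We call the density of $\pi_{i\#}(1_U\,dt)$ the *$i$-density* of a set $U$.

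*Step 1: Localization.* There is a set $D_0\subset\{v\ne0\}$ of positive measure with the following properties.

- Each $\pi_i(D_0)$ lies in a bounded box $Z_i$, and the $i$-density of $D_0$ is bounded.
- For $i\ne j$, the operator $T_{ij}:L^2(Z_j)\to L^2(Z_i)$ defined by $\langle T_{ij}\psi,\theta\rangle=\int_{D_0}(\psi\circ\pi_j)(\theta\circ\pi_i)\,dt$ is compact.
- For some $\beta\ge1$, each $a_i$ either vanishes on $D_0$ or satisfies $\beta^{-1}\le|a_i|\le\beta$ there.

Indeed, in case (1) the images of Lebesgue measure under $\pi_i$ and $(\pi_i,\pi_j)$ are absolutely continuous. Restricting to a set on which the maps and these densities are bounded makes each $T_{ij}$ a Hilbert–Schmidt operator. In case (2), restrict to a small ball around a density point of $\{v\ne0\}$ at which all the bracket conditions hold, and use (B) and (A). The last property is obtained by a further restriction, which preserves the first two by (A).

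If $a_i$ vanishes on $D_0$, we replace it by $1$. This only adds equations to (5.2).

*Step 2: Removing thin fibers.* Let $D\subset D_0$ have positive measure, and choose $\kappa>0$ with $\kappa\sum_i|Z_i|<|D|$. Run cyclically through the indices $i$, infinitely often. At each turn, remove from the current set the preimage under $\pi_i$ of the set where its $i$-density lies in $(0,\kappa)$.

Each fiber is removed at most once, so the total loss of measure is at most $\kappa\sum_i|Z_i|$. The remaining set $D'$ therefore has positive measure. By monotone convergence, its $i$-density is at least $\kappa$ on a set $Z_i'$ and vanishes almost everywhere outside $Z_i'$.

*Step 3: Closed range.* Define the bounded operator $R=(R_i):L^2(D')\to\bigoplus_iL^2(Z_i')$ by letting $R_i\varphi$ be the density of $\pi_{i\#}(\varphi a_i\,dt)$. Then $R_i^*\psi=a_i\,(\psi\circ\pi_i)$.

The operator $R_iR_i^*$ is multiplication by a bounded function which is at least $\kappa\beta^{-2}$, so it is invertible. For $i\ne j$ we have, on the sets $Z_j'$ and $Z_i'$,
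$$
0\le\beta^2T_{ij}+R_iR_j^*\le2\beta^2T_{ij}.
$$
Hence $R_iR_j^*$ is compact by (A). Thus $RR^*$ is a Fredholm operator. The range of $R$ contains a closed subspace of finite codimension, and so it is closed.

*Step 4: A square-integrable ghost.* We claim that for every $\eta>0$, the set $D'$ contains a set $U$ of positive measure all of whose $i$-densities are at most $\eta$.

It suffices to treat one index at a time. Let $U\subset D'$ have positive measure, fix $i$, and choose $j\ne i$. Partition $Z_j$ into small boxes $J$, and let $u_J$ be the $i$-density of $U\cap\pi_j^{-1}(J)$. Then $0\le u_J\le T_{ij}1_J$.

The unit vectors $|J|^{-1/2}1_J$ tend weakly to zero as $|J|\to0$. Since $T_{ij}$ is compact, $\max_J\|T_{ij}1_J\|^2/|J|\to0$ as the mesh tends to zero. Consequently
$$
\sum_J\int_{\{u_J>\eta\}}u_J\le\eta^{-1}\sum_J\|T_{ij}1_J\|^2\to0,
\qquad\text{while}\qquad\sum_J\int u_J=|U|.
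$$
So for a fine partition, one of the sets $U\cap\pi_j^{-1}(J)\cap\pi_i^{-1}\{u_J\le\eta\}$ has positive measure. Its $i$-density is at most $\eta$, and the claim follows.

For a set $U$ as in the claim, $\|R1_U\|^2\le k\beta^2\eta\,\|1_U\|^2$. Thus $R$ is not bounded below. Since its range is closed, it is not injective. We have shown that every subset of $D_0$ of positive measure carries a ghost in $L^2$.

*Step 5: A bounded ghost.* Suppose that $D_0$ carries no bounded ghost. By the Hahn–Banach theorem, the sums $\sum_ia_i\,(\psi_i\circ\pi_i)$ with bounded Borel $\psi_i$ are then dense in $L^1(D_0)$.

For each box $B$ with rational vertices, choose a sequence of such sums converging to $1_B$ almost everywhere on $D_0$. By Egorov's theorem, there is a set $D\subset D_0$ of positive measure on which each of these countably many sequences converges uniformly. By Step 4, $D$ carries a ghost $\varphi\in L^2$. It annihilates all the sums, so $\int_B\varphi\,dt=0$ for every $B$. Hence $\varphi=0$, a contradiction. ∎

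**Remark 2.** Case (1) covers pairwise transversal families of $C^1$ curves in the plane and of hypersurfaces in $\mathbb R^N$. In dual form, Theorems 9 and 10 say that linear superpositions $\sum_ia_i\,(\psi_i\circ\pi_i)$ are not dense in $L^1(D)$ for any set $D$ of positive measure. For open planar sets and the uniform norm, compare Vitushkin and Henkin [29]. The use of compactness to close a sum of subspaces, as in Step 3, is familiar from additive models in statistics [3].

**Corollary 11.** *Let $A$ be as in Theorem 9 or Theorem 10. Then a pointwise problem with coupling operator $A$ is LP well-posed by perturbations if and only if it has a unique solution. Moreover, for every nonempty compact set $\Gamma\subset\mathbb R^d$:*

1. *Each measurable $x:\Omega\to\operatorname{conv}\Gamma$ has the same data $Ax$ as some $\Gamma$-valued function.*
2. *If $x^*$ is the only $\Gamma$-valued function with data $Ax^*$, then there is a function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that*
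$$
\|x-x^*\|\le\omega(\|Ax-Ax^*\|)\quad\text{for all measurable }x:\Omega\to\operatorname{conv}\Gamma.
$$

*Proof.* The first assertion follows from Theorem 7. Part (1) is Lemma 3(1) with $K(t)=\operatorname{conv}\Gamma$.

In part (2), the same lemma shows that $x^*$ is the only extreme point of $\mathcal K_{x^*}$, so $\mathcal K_{x^*}=\{x^*\}$. Apply Theorem 7 with $C(t)=\operatorname{conv}\Gamma$, $Q=\{Ax^*\}$ and $f=g=0$. It shows that
$$
\omega(s)=\sup\{\|x-x^*\|:x\in C,\ \|Ax-Ax^*\|\le s\}
$$
tends to zero with $s$. ∎

For $\Gamma=\{0,1\}$, part (2) is the stability statement for measurable sets given in the introduction. For unweighted parallel views and $\Gamma=\{0,1\}$, part (1) is the theorem of [13].

**Example 2.** The number of views must be finite. Let $d=1$, let $A_j$ be the unweighted parallel views along infinitely many pairwise nonparallel directions $e_j$, and let $A=(2^{-j}A_j)_j$ take values in the $\ell^1$-sum.

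If $Ax=0$, the Fourier transform of $x$ is an entire function vanishing on all the hyperplanes $e_j^\perp$. Every homogeneous term of its Taylor series then vanishes on infinitely many hyperplanes, so $x=0$; this argument is classical [25]. An injective operator is not a Lyapunov operator, so all the statements of Theorem 7 fail for $A$.

Our last result shows that the geometric assumptions of Theorems 9 and 10 cannot be replaced by smoothness and transversality of the rays. A related phenomenon for doubly stochastic measures was found by Losert [22].

**Theorem 12.** *Let $\Omega=(0,1)^3$, $d=1$, $m\ge1$ and $0<\epsilon<1/2$. There are $b\in C^\infty(\mathbb R^3)$ with $\|b\|_{C^m}<\epsilon$ and a set $D\subset\Omega$ with $|D|>1-\epsilon$ having the following property. For the two unweighted views*
$$
\pi_1(t)=(t_1,t_3),\qquad\pi_2(t)=(t_2,\,t_3+b(t)),
$$
*the pointwise problem with $C=\{x:|x|\le1_D\}$, $Q=\{0\}$ and $f=g=0$ has a unique solution but is not LP well-posed by perturbations.*

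*Proof.* Let $\{B_j\}$ enumerate the open boxes in $\Omega$ with rational vertices. Choose $\chi_j\in C_c^\infty(B_j)$ equal to $1_{B_j}$ outside a set $N_j$ with $|N_j|<\epsilon2^{-j-1}$. Choose integers $q_j\ge2^{j+2}/\epsilon$ so large that $\delta_j=(q_1\cdots q_j)^{-1}$ satisfies $\delta_j\|\chi_j\|_{C^{m+j}}<\epsilon2^{-j}$. Then $b=\sum_j\delta_j\chi_j$ is smooth and $\|b\|_{C^m}<\epsilon$.

Let $\alpha_j(s)=\lfloor s/\delta_j\rfloor\bmod q_j$ be the $j$th digit of $s$, so that $s=\sum_j\alpha_j(s)\delta_j$ for $0\le s<1$. Put
$$
D=\Big\{t\in\Omega\setminus\bigcup_jN_j:\ \alpha_j(t_3)\le q_j-3\ \text{ for all }j\Big\}.
$$
Then $|\Omega\setminus D|<\epsilon/2+\sum_j2/q_j\le\epsilon$. For $t\in D$,
$$
t_3+b(t)=\sum_j\big(\alpha_j(t_3)+1_{B_j}(t)\big)\delta_j,
$$
and the $j$th coefficient is at most $q_j-2$. These coefficients are therefore the digits of $t_3+b(t)$, and
$$
1_{B_j}(t)=\alpha_j(t_3+b(t))-\alpha_j(t_3)\qquad(t\in D).
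$$
The right-hand side is a bounded function of $\pi_2(t)$ minus a bounded function of $\pi_1(t)$. Hence, if $x\in C$ and $Ax=0$, then $\int_{B_j}x\,dt=0$ for all $j$, and so $x=0$. The solution is thus unique.

Now let $x_n(t)=1_D(t)\sin(n(t_1+t_2))$. The fibers of $\pi_1$ are parametrized by $t_2$, with $t_1$ fixed. Since $t\mapsto(t_1,t_2,t_3+b(t))$ is a diffeomorphism, the fibers of $\pi_2$ are parametrized by $t_1$, with $t_2$ fixed. The Riemann–Lebesgue lemma on each fiber and dominated convergence give $\|Ax_n\|\to0$.

Thus $\{(x_n,0)\}$ is an approximating sequence. It does not converge to $(0,0)$, because $|x_n|\le1$ and $\int x_n^2\,dt\to|D|/2$. ∎

## 6 Conclusion

For pointwise split equilibrium problems in nonatomic $L^r$ spaces, as specified in Definition 3, the equivalence of [7] between unique solvability and LP well-posedness by perturbations holds exactly for Lyapunov coupling operators. These include all operators of finite rank, all finite families of weighted parallel and divergent views, and the nondegenerate curved views of Theorem 10.

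The function $b$ in Theorem 12 is smooth but not analytic. We do not know whether every finite family of real-analytic submersions with fibers of positive dimension defines a Lyapunov operator.
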